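# Optimal and perfect classification of curves from arbitrarily short fragments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study classification of a curve from training curves observed on random intervals, none of which need contain the domain of the new curve. For arbitrary populations and endpoint distributions, we determine the smallest limiting error rate that can be guaranteed, and we construct a data-driven classifier that attains it. This gives a necessary and sufficient condition for asymptotically perfect classification. For Gaussian populations we obtain a sharp threshold for the length of the fragments, and a closed formula for the optimal error when the covariances agree. When there are finitely many observation intervals we also find the optimal error exponent, and show that a quadratic discriminant achieves it.

**Keywords:** Chernoff information, covariance completion, functional fragments, partial identification, perfect classification, quadratic discriminant.

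## 1 Introduction

A distinctive feature of functional data is that nondegenerate populations can often be classified with an error rate that tends to zero. Delaigle and Hall (2012) established this for linear classifiers, and Berrendero et al. (2018) related it to singularity of Gaussian measures. For other results on consistency and optimality with complete curves, see Biau et al. (2005), Dai et al. (2017) and Wang et al. (2021).

Often each training curve is recorded on only part of its domain. In their Theorem 1, Delaigle and Hall (2013) showed that a quadratic discriminant built from such fragments is asymptotically perfect if certain series diverge. They require fourth moments, distinct eigenvalues, bounded eigenvalue ratios, and a truncation point that grows at an unspecified slow rate. Kraus and Stefanucci (2019) proved that regularised linear classifiers attain the Bayes error for Gaussian populations with a common covariance. Mojirsheibani et al. (2018) obtained nonparametric consistency with finitely many, possibly informative, observation patterns.

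In these results, the parts of the new curve that are used have also been observed together in the training sample, at least pairwise. That fails when the fragments are shorter than the new curve. The laws of the populations are then not identified, and there are no long curves on which to cross-validate. One can extend the curves or their covariance (Delaigle and Hall, 2013, 2016; Descary and Panaretos, 2019; Waghmare and Panaretos, 2022), but recovery of the true covariance needs further structure, such as a Markov property or analyticity.

We impose no such structure, and obtain three results. First, assuming only independent censoring, we find the best limiting error that can be guaranteed, and a classifier that attains it without user-chosen parameters. In the setting of Delaigle and Hall (2013) this error is the Bayes error, so our classifier is perfect whenever theirs is. With shorter fragments it can be perfect even when classification from any one fragment is little better than guessing.

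Second, we make the answer explicit for Gaussian populations. In particular, we extend the limit of Kraus and Stefanucci (2019) to fragments of any length. Third, we define a Chernoff information for fragments, and use it to bound the optimal error from both sides, without conditions on eigenvalues.

The closest methodological precedents concern discrete features. Eban et al. (2014) and Razaviyayn et al. (2015) studied minimax classification from given marginals, and obtained rules within a factor two of optimal. Wald and Globerson (2017) expressed extremal probabilities under tree-structured marginals through fractional set covers. Step 2 of our main proof is a two-population version of that duality. More generally, the link between minimax tests and closest distributions goes back to Le Cam and to Kraft (1955). We also use the gluing construction of Vorob'ev (1962), the idea of positive semidefinite completion (Grone et al., 1984), and the idea of deriving a test from the optimality conditions of a convex programme (Goldenshluger et al., 2015).

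Section 2 describes the model and section 3 the classifier. The theorems are stated in section 4 and illustrated in section 5. Their proofs are in the appendix.

## 2 Model and challenges

### 2.1 Data and classification problem

A curve is a measurable real function on $\mathcal I_0=[0,1]$, defined up to null sets. With the topology of convergence in measure, the curves form a Polish space. We write $x_J$ for the restriction of a curve $x$ to an interval $J$, and $\lambda_J$ for the corresponding marginal of a measure $\lambda$.

For $k=0,1$, population $\Pi_k$ has law $P_k$ and known prior probability $\pi_k>0$. We observe intervals $\mathcal I_{ki}=[A_{ki},B_{ki}]$, and the restrictions to them of curves $X_{ki}$, for $1\le i\le n_k$. A new curve $X$, independent of these data, is observed on $\mathcal I=[a,b]\subseteq\mathcal I_0$, where $a<b$. We treat $\mathcal I$ as fixed, and put $n=\min(n_0,n_1)$. Our only assumption corresponds to condition (B.7) of Delaigle and Hall (2013):

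> (2.1) The training curves and intervals are mutually independent. For each $k$, the $X_{ki}$ have law $P_k$ and the $\mathcal I_{ki}$ are identically distributed.

The error rate of a classifier is the prior-weighted average of its two misclassification probabilities.

### 2.2 What the fragments identify

Let $\mathcal S_k$ be the family of intervals $[s,t]$ for which $(s,t)$ is in the support of $(A_{k1},B_{k1})$. Call a pair of laws $(Q_0,Q_1)$ *compatible* if substituting it for $(P_0,P_1)$ leaves the distribution of the training data unchanged. This is equivalent to

$$Q_{k,H}=P_{k,H}\quad\text{for all }H\in\mathcal S_k\text{ and }k=0,1.\tag{2.2}$$

Indeed, (2.2) is sufficient because $\mathcal I_{k1}\in\mathcal S_k$ almost surely. Conversely, if a closed interval $J$ lies in the interior of $H\in\mathcal S_k$, then $\mathcal I_{k1}\supseteq J$ with positive probability. Conditioning on this event gives $Q_{k,J}=P_{k,J}$, and we can let $J$ increase to the interior of $H$.

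Write $R(Q_0,Q_1)$ for the Bayes error on $\mathcal I$, which is the total mass of $\pi_0Q_{0,\mathcal I}\wedge\pi_1Q_{1,\mathcal I}$. No amount of training data distinguishes one compatible pair from another, so we seek guarantees that hold for all of them.

## 3 Classifier for short fragments

### 3.1 Classifier based on a cover

Let $\mathcal J_k$ consist of the empty set and the closed subintervals of $\mathcal I$ that lie in a member of $\mathcal S_k$. We call these sets *windows*. A function of $x_\emptyset$ is understood to be a constant.

A *cover* $f$ is a finite collection of measurable functions $f_{kJ}$ with values in $[0,1]$, where $J\in\mathcal J_k$, such that

$$F_0(x)+F_1(x)\ge1\quad\text{for every curve }x,\qquad F_k(x)=\sum_Jf_{kJ}(x_J).\tag{3.1}$$

One can view $f_{kJ}$ as evidence against $\Pi_k$ found in the window $J$. Condition (3.1) requires every curve to supply enough evidence somewhere.

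Given a cover, assign $X$ to $\Pi_1$ with probability $F_0(X)/\{F_0(X)+F_1(X)\}$, and to $\Pi_0$ otherwise. Given $X$, the probability of deciding against $\Pi_k$ is at most $F_k(X)$. Hence, by (2.2), under every compatible pair the error rate is at most

$$C(f)=\sum_{k=0}^1\pi_k\sum_J\int f_{kJ}\,dP_{k,J}.$$

Each term in $C(f)$ involves a single window. Define $\kappa=\inf_fC(f)$, the infimum being over all covers. Then

$$R(Q_0,Q_1)\le\kappa\quad\text{for every compatible pair.}\tag{3.2}$$

### 3.2 Choice of the cover

At level $r\ge1$, divide $\mathcal I$ into $2^r$ equal cells, and $(-1,1)$ into $2^r$ equal bins. Let $z^r(x)$ be the step function whose value on each cell is the midpoint of the bin containing the average of $\tanh x$ over that cell. If $J$ consists of $\ell(J)$ consecutive cells, then $z^r(x)_J$ depends only on $x_J$ and takes $2^{r\ell(J)}$ values. A cover has *level* $r$ if its nonempty windows are of this form and each $f_{kJ}$ is a function of $z^r(x)_J$.

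Let $n_k(J)$ be the number of $i$ with $\mathcal I_{ki}\supseteq J$. Call a cover *admissible* if it has level $r\le n$ and uses only pairs $(k,J)$ with $n_k(J)\ge1$. Almost surely all such pairs satisfy $J\in\mathcal J_k$, so we need not know $\mathcal J_k$.

For an admissible cover, define $\widehat C(f)$ by replacing each integral in $C(f)$ by the average over the $n_k(J)$ available fragments. Put

$$D(f)=\sum_{k=0}^1\pi_k\sum_{J\ne\emptyset:\ f_{kJ}\not\equiv0}\frac{3\cdot2^{r\ell(J)}+\log n}{n_k(J)},\qquad 
\widehat U=\min_f\big\{\widehat C(f)^{1/2}+D(f)^{1/2}\big\}^2,\tag{3.3}$$

where the minimum is over levels and admissible covers. Our classifier uses a minimiser $\hat f$, with a fixed rule for breaking ties.

For a given level and set of pairs $(k,J)$, minimising $\widehat C$ is a linear programme. The minimum in (3.3) is therefore attained and can be found by a finite computation, although we do not claim that the computation is fast.

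## 4 Theoretical properties

### 4.1 Asymptotically optimal and perfect classification

The main theorem shows that restricting attention to covers loses nothing, and that the best cover can be learned.

**Theorem 1.** *Assume (2.1), and let the populations and endpoint distributions be otherwise arbitrary.*

*(I) With probability at least $1-n^{-1}$,*

$$C(\hat f)\le\widehat U\le\inf_{f\ \rm admissible}\big\{C(f)^{1/2}+2D(f)^{1/2}\big\}^2.\tag{4.1}$$

*As $n\to\infty$, $\widehat U\to\kappa$ in probability, and the error rate of the classifier is at most $\kappa+o(1)$, uniformly over compatible pairs.*

*(II) There is a compatible pair with $R(Q_0,Q_1)=\kappa$. Under this pair every classifier has error rate at least $\kappa$, for all sample sizes.*

*(III) The following are equivalent:*

- *(a) $\kappa=0$;*
- *(b) every compatible pair is mutually singular on $\mathcal I$;*
- *(c) some sequence of classifiers has error rate tending to zero under every compatible pair;*
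- *(d) the classifier in section 3.2 has that property.*

To compare this with Theorem 1 of Delaigle and Hall (2013), note that their condition (B.6)(h) gives $\mathcal S_0=\mathcal S_1$, and that their new interval belongs to this family almost surely. By (2.2) and part (II), $\kappa$ is then the Bayes error $R(P_0,P_1)$. Thus in their setting our classifier is asymptotically at least as accurate as their quadratic discriminant, whatever truncation point is used for the latter. Theorem 1 itself requires none of their conditions (B.6)(a)–(h).

Result (4.1) also shows that $\widehat U$ is an upper confidence bound for the error rate, given the training data. This bound is valid for long curves even if no long curve has been observed.

Optimality in Theorem 1 refers to the worst compatible pair. Structural assumptions that exclude some compatible pairs may permit a smaller error. We show next that, in important cases, assuming normality does not help.

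### 4.2 Theory for Gaussian populations

In sections 4.2 and 4.3 we assume that

> (4.2) $\mathcal I=\mathcal I_0$, $\mathcal S_0=\mathcal S_1$, and $P_k$ is Gaussian on $L^2(\mathcal I_0)$, with mean $\mu_k$ and covariance $K_k$.

Let $\Phi$ be the standard normal distribution function, and define

$$\Delta=\sup_{J\in\mathcal J_0}\ \sup_{\psi\in L^2(J)}\frac{|\langle\mu_1-\mu_0,\psi\rangle|}{\langle\psi,K_0\psi\rangle^{1/2}},$$

where $0/0=0$. This is the largest Mahalanobis distance available in one window.

**Theorem 2.** *Assume (2.1) and (4.2).*

*(I) If $\pi_0=\pi_1$, and $K_0=K_1$ on $J\times J$ for every window $J$, then*

$$\kappa=\Phi(-\Delta/2),$$

*and the pair in Theorem 1(II) can be taken to be Gaussian.*

*(II) For general covariances and priors, $\kappa=0$ if $P_0$ and $P_1$ are mutually singular on some window. Suppose instead that every window lies in one of finitely many intervals, on each of which $P_0$ and $P_1$ are equivalent. Then some compatible Gaussian pair is equivalent on $\mathcal I$, and so $\kappa>0$.*

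By the Feldman–Hájek theorem, two Gaussian laws are either equivalent or mutually singular. Part (II) therefore yields a sharp threshold. Say that the *fragments have length* $\delta$ if

$$\mathcal S_0=\mathcal S_1=\{[s,s+\delta]:0\le s\le1-\delta\}.$$

Let $\delta^*$ be the infimum of the lengths of intervals on which $P_0$ and $P_1$ are singular, with $\inf\emptyset=\infty$. If $\delta>\delta^*$, our classifier is asymptotically perfect. If $\delta<\delta^*$, no classifier is perfect under all compatible pairs, even if they are known to be Gaussian. For the latter claim, enclose the windows in finitely many intervals shorter than $\delta^*$. The boundary case is more delicate; see section 5.2.

### 4.3 Theory for quadratic discriminants

We now evaluate $\kappa$ on a logarithmic scale when the means and covariances may both differ. Let $\mathcal H$ be a family of $L\ge1$ intervals. Their endpoints divide their union into cells. Choose any orthonormal basis on each cell, and let $\xi$ be the vector containing the first $j_0$ coefficients of $X$ from every cell. Write $\xi_H$ for the subvector associated with $H\in\mathcal H$, and $p_{kH}$ for its law under $P_k$. Define

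$$\mathcal E(j_0)=\inf_\nu\ \max_{k=0,1}\ \max_{H\in\mathcal H}\ {\rm KL}(\nu_H\,\|\,p_{kH}),\qquad \mathcal E=\lim_{j_0\to\infty}\mathcal E(j_0),\tag{4.3}$$

where KL is Kullback–Leibler divergence and $\nu$ ranges over Gaussian laws for $\xi$, possibly degenerate. The limit exists in $[0,\infty]$, since marginalisation cannot increase KL. When $\mathcal H=\{\mathcal I\}$, $\mathcal E(j_0)$ is the usual Chernoff information between the two laws of $\xi$.

**Theorem 3.** *Assume (2.1) and (4.2).*

*(I) Suppose that each $H\in\mathcal H$ is a window. For every $c<\mathcal E$ there are an integer $j_0$ and polynomials $T_H$ of degree at most two with the following property. The rule that assigns $X$ to $\Pi_1$ exactly when $\sum_HT_H(\xi_H)>0$ has error rate at most $e^{-c}$ under every compatible pair. In particular, $\kappa\le e^{-\mathcal E}$.*

*(II) Suppose that each window lies in some $H\in\mathcal H$, and that $\mathcal E<\infty$. With $u=2L\log\{16(1+\mathcal E)\}$,*

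$$\kappa\ge\min(\pi_0,\pi_1)\exp\big\{-1-(\mathcal E^{1/2}+u^{1/2})^2\big\}.$$

If there are finitely many possible observation intervals, both parts apply with $\mathcal H=\mathcal S_0$. Perfect classification is then equivalent to $\mathcal E=\infty$. Moreover, for fixed $L$ and priors, as $\mathcal E\to\infty$,

$$\log(1/\kappa)=\mathcal E+O\{(\mathcal E\log\mathcal E)^{1/2}\},$$

uniformly over all means and covariances. Thus a sum of local quadratic functions has the optimal exponent. These functions depend on population quantities, but the limiting bound $e^{-\mathcal E}$ also holds for the empirical classifier in section 3.2, by Theorem 1.

## 5 Examples

Throughout this section $\mathcal I=[0,1]$ and the priors are equal.

### 5.1 A randomly timed growth spurt

Let $g_0\ne g_1$ be continuous functions that equal 0 on $(-\infty,0]$, are positive on $(0,1)$, and equal 1 on $[1,\infty)$. Put $h=1/m$ for an integer $m\ge8$. In $\Pi_k$ let $X(t)=g_k\{(t-\tau)/h\}$, where $\tau$ is uniform on $[h,1-2h]$. Let the fragments have length $3h$.

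A fixed window meets the spurt with probability at most $4h/(1-3h)$. Its Bayes error is therefore at least $\frac12-2h/(1-3h)$.

Nevertheless $\kappa=0$. Divide $[0,1]$ into cells of length $h$. For each window $J$ of three cells, let $f_{kJ}$ indicate that $x_J$ is not the restriction of a possible curve from $\Pi_k$. Then $C(f)=0$, and it remains to verify (3.1).

Suppose that all the indicators vanish at $x$. Then $x=0$ on the first cell and $x=1$ on the last. The first cell on which $x$ is nonzero cannot be the last one, by continuity. On the window centred at that cell, $x$ agrees with a curve from each population. Both spurts begin where $x$ becomes positive, and both finish inside the window. This forces $g_0=g_1$, a contradiction.

### 5.2 Gaussian curves at the critical length

Let the fragments have length $1/2$, fix $0<\rho\le1/2$, and put $t_j=4^{-j}$. Choose nonzero smooth functions $\phi_j$ and $\chi_j$ supported in $[t_j,9t_j/8]$ and $\frac12+[3t_j/4,7t_j/8]$, respectively, with summable $L^2$ norms. Set

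$$X=\sum_{j\ge1}(U_j\phi_j+V_j\chi_j).$$

Here the pairs $(U_j,V_j)$ are independent and bivariate normal with standard marginals. Their correlation is 0 in $\Pi_0$ and $\rho$ in $\Pi_1$.

The interval $[s,s+\frac12]$ meets both of the $j$th supports only if $3t_j/4\le s\le9t_j/8$, which holds for at most one $j$. Hence the populations are equivalent on every window. By Pinsker's inequality, every window has Bayes error at least $(1-\rho)/2$.

Now fix $M>0$ and $N\ge1$, and find the first $j\le N$ with $U_j>M$. Choose $\Pi_1$ if there is such a $j$ and $V_j>\rho M/2$, and choose $\Pi_0$ otherwise. The window $[t_j,\frac12+7t_j/8]$ determines $U_1,\ldots,U_j$ and $V_j$. The indicators of the possible outcomes therefore form a cover, with

$$C(f)\le\Phi(-\rho M/2)+\Phi(M)^N.$$

Letting $N\to\infty$ and then $M\to\infty$ gives $\kappa=0$. In both this example and the previous one, the window used must depend on the curve being classified.

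### 5.3 The exponent can exceed that of every window

Let $X$ be constant on three cells, with independent values. Their laws are $N(0,1)$, $N(0,1)$, $N(0,s^2)$ in $\Pi_0$, and $N(0,s^2)$, $N(1,1)$, $N(0,1)$ in $\Pi_1$, where $s>1$. Let $\mathcal H=\mathcal S_0=\mathcal S_1$ consist of the two pairs of adjacent cells, and take the first basis function on each cell to be constant.

On the left window, $\max_k{\rm KL}(\,\cdot\,\|\,p_{kH})$ has a unique minimiser. Its density is proportional to $p_{0H}^{1-\lambda}p_{1H}^\lambda$, where $\lambda$ makes the mean log-likelihood ratio zero. At $\lambda=1/2$ that mean is $\tanh(\log s)-\log s\ne0$, so $\lambda\ne1/2$.

By symmetry the two windows have the same Chernoff information, and their minimisers have means $\lambda$ and $1-\lambda$ on the middle cell. No single law has both as marginals. Since the infimum defining $\mathcal E(1)$ is attained, $\mathcal E$ is strictly greater than the Chernoff information of either window.

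## A Technical arguments

### A.1 Two lemmas

**Lemma 1.** *Divide $\mathcal I$ into finitely many cells, and let $\mathcal W$ be a family of unions of consecutive cells. For $J\in\mathcal W$ let $\lambda^J$ be a finite nonnegative measure on curves restricted to $J$. Suppose that these measures have the same total mass, and that any two agree on their common cells. Then there is a measure with marginals $\lambda^J$, concentrated on curves that vanish outside the union of $\mathcal W$.*

*Proof.* The case of zero mass is trivial, so normalise the mass to one. Order the maximal members $J_1,\ldots,J_L$ by their left endpoints. Their right endpoints then increase too, so the cells that $J_l$ shares with earlier members all lie in $J_{l-1}$.

Draw the curve on $J_1$ from $\lambda^{J_1}$. For $l\ge2$, draw it on $J_l\setminus J_{l-1}$ from the regular conditional law under $\lambda^{J_l}$, given its restriction to $J_l\cap J_{l-1}$. By induction its marginal on $J_l$ is $\lambda^{J_l}$. Set the curve equal to zero elsewhere. ∎

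Let $\mathcal Y=\{y\in L^2(\mathcal I):|y|\le1\}$, with the $L^2$ metric.

**Lemma 2.** *Let $G_1,G_2,\ldots$ be at most countably many subintervals of $\mathcal I$. Let $\lambda^r$, $r\ge1$, be measures on $\mathcal Y$ of mass at most one, concentrated on curves vanishing outside $\bigcup_iG_i$. If $(\lambda^r_{G_i})_{r\ge1}$ is tight for each $i$, then $(\lambda^r)$ is tight. Its limit points are also concentrated on curves vanishing outside $\bigcup_iG_i$.*

*Proof.* Given $\epsilon>0$, choose compact sets $\mathcal K_i\subset L^2(G_i)$ with $\lambda^r(y_{G_i}\notin\mathcal K_i)\le\epsilon2^{-i}$ for all $r$. Consider the set of $y\in\mathcal Y$ that vanish outside $\bigcup_iG_i$ and satisfy $y_{G_i}\in\mathcal K_i$ for every $i$. It is compact, by a diagonal argument and the bound $|y|\le1$. Its complement has $\lambda^r$-measure at most $\epsilon$. The last assertion holds because vanishing on a given set is a closed condition. ∎

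### A.2 Proof of Theorem 1

*Step 1: Uniform approximation of $C(f)$.* Let $\hat p$ be a binomial proportion with mean $p$, based on $N$ trials. The divergence between the Bernoulli laws with means $\hat p$ and $p$ is at least $(\hat p^{1/2}-p^{1/2})^2$. Chernoff's bound therefore gives

$$P\{(\hat p^{1/2}-p^{1/2})^2>v/N\}\le2e^{-v}.\tag{A.1}$$

Condition on the training intervals. For each level $r$, each $k$, and each nonempty union $J$ of consecutive cells with $n_k(J)\ge1$, put $S=2^{r\ell(J)}$. Apply (A.1), with $N=n_k(J)$ and $v=3S+\log n$, to each of the $2^S$ sets of values of $z^r(X)_J$.

There are at most $4^r$ choices of $J$ at level $r$. Also $S\ge2r$ and $2e^{-3}<1/10$. Hence the probability that any of these bounds fails is at most

$$\frac4n\sum_{r\ge1}4^r\,10^{-2r}<\frac1n.$$

Work on the event where all of them hold. For an admissible $f$, let $a_{kJ}(s)=P_{k,J}(f_{kJ}>s)$, and let $\hat a_{kJ}(s)$ be its empirical version. Then

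$$C(f)=\sum_{k,J}\pi_k\int_0^1a_{kJ}(s)\,ds,$$

and the same formula with $\hat a_{kJ}$ gives $\widehat C(f)$. The triangle inequality in $L^2$ yields

$$\big|\widehat C(f)^{1/2}-C(f)^{1/2}\big|^2\le\sum_{k,J}\pi_k\int_0^1\big(\hat a_{kJ}^{1/2}-a_{kJ}^{1/2}\big)^2\,ds\le D(f).$$

This holds for all admissible covers simultaneously. Together with (3.3), it proves (4.1).

*Step 2: Duality at a fixed level.* Let $\mathcal W_k^r$ consist of the empty set and those unions of consecutive level-$r$ cells that lie in the interior of a member of $\mathcal S_k$. Let $p_k^r$ be the law of $z^r(X)$ under $P_k$. Define $\kappa_r$ to be the minimum of $C(f)$ over level-$r$ covers using only pairs $(k,J)$ with $J\in\mathcal W_k^r$. Clearly $\kappa_r\ge\kappa$.

The constraints $f_{kJ}\le1$ can be omitted, because truncation at 1 preserves (3.1) and does not increase $C(f)$. Thus $\kappa_r$ is the value of a finite linear programme with nonnegative variables and one constraint for each possible value of $z^r$. By linear programming duality, there is a nonnegative measure $\nu^r$ on these step functions such that

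$$\nu^r(\mathcal Y)=\kappa_r,\qquad \nu^r_J\le\pi_k\,p^r_{k,J}\quad(J\in\mathcal W_k^r,\ k=0,1).\tag{A.2}$$

Replace $\nu^r$ by its image under the map that sets a curve to zero on the cells outside $\mathcal W_0^r\cup\mathcal W_1^r$. This preserves (A.2).

For each $k$, the measures $\pi_kp^r_{k,J}-\nu^r_J$, $J\in\mathcal W_k^r$, satisfy the conditions of Lemma 1. Hence there is a nonnegative measure $\rho_k^r$, concentrated on curves that vanish on the cells outside $\mathcal W_k^r$, for which

$$(\nu^r+\rho_k^r)_J=\pi_k\,p^r_{k,J}\quad(J\in\mathcal W_k^r).\tag{A.3}$$

*Step 3: A least favourable pair on $\mathcal I$.* For every curve $x$, $z^r(x)\to\tanh x$ in $L^2(\mathcal I)$. Therefore $p_k^r$ converges weakly to the law $\tilde P_k$ of $\tanh X$.

Let $\mathcal G_k$ be the countable family of cells, of any level $s$, that belong to $\mathcal W_k^s$. Note that $\mathcal W_k^s\subseteq\mathcal W_k^r$ for $r\ge s$. If $G\in\mathcal G_k$, then for all large $r$ the marginals of $\nu^r$ and $\rho_k^r$ on $G$ are dominated by $p^r_{k,G}$. They consequently form tight sequences.

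Apply Lemma 2 to $\rho_k^r$ with the family $\mathcal G_k$, and to $\nu^r$ with $\mathcal G_0\cup\mathcal G_1$. We obtain a subsequence along which these measures converge weakly to $\rho_k$ and $\nu$, with $\nu(\mathcal Y)=\limsup_r\kappa_r$. By (A.3),

$$(\nu+\rho_k)_J=\pi_k\tilde P_{k,J}\quad\Big(J\in\bigcup_r\mathcal W_k^r\Big).\tag{A.4}$$

Each limit measure is concentrated on curves with $|y|<1$ almost everywhere. On the cells of its family this follows from (A.4), and elsewhere its curves vanish. We may therefore define $Q_k$ as the image of $(\nu+\rho_k)/\pi_k$ under $\tanh^{-1}$. It is a probability law, by (A.4) with $J=\emptyset$.

If $H\in\mathcal S_k$, the intervals in (A.4) exhaust the interior of $H\cap\mathcal I$. Hence $Q_k$ and $P_k$ agree on $H\cap\mathcal I$. Since both $\pi_0Q_0$ and $\pi_1Q_1$ dominate the image of $\nu$,

$$R(Q_0,Q_1)\ge\limsup_r\kappa_r.\tag{A.5}$$

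*Step 4: Extension to $\mathcal I_0$.* If a member of $\mathcal S_k$ contains $\mathcal I$, then $Q_k=P_{k,\mathcal I}$, and $P_k$ itself is an extension satisfying (2.2).

Otherwise, define

$$t^*=\max\big(\{a\}\cup\{t:[s,t]\in\mathcal S_k,\ s\le a\}\big),\qquad s^*=\min\big(\{b\}\cup\{s:[s,t]\in\mathcal S_k,\ t\ge b\}\big).$$

These extrema exist because the support is compact, and both lie in $\mathcal I$. By Step 3, $Q_k$ agrees with $P_k$ on $[a,t^*]$ and on $[s^*,b]$.

Given a curve drawn from $Q_k$, draw its part on $[0,a]$ from the conditional law under $P_k$ given its restriction to $[a,t^*]$. Draw its part on $[b,1]$ similarly, given its restriction to $[s^*,b]$. The extended law agrees with $P_k$ on $[0,t^*]$ and on $[s^*,1]$. Every member of $\mathcal S_k$ lies in one of these two intervals or in $\mathcal I$. Thus (2.2) holds, and the extended pair is compatible.

*Step 5: Completion.* Combining (3.2), (A.5) and $\kappa_r\ge\kappa$, we have

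$$\limsup_r\kappa_r\le R(Q_0,Q_1)\le\kappa\le\liminf_r\kappa_r.$$

This proves part (II), and shows that $\kappa_r\to\kappa$.

Fix $r$ and a cover $f^r$ attaining $\kappa_r$. For every pair $(k,J)$ that it uses, $n_k(J)/n_k$ converges in probability to a positive number. Hence $f^r$ is admissible with probability tending to one. Since $n\le n_k$, also $D(f^r)\to0$ in probability. By (4.1), with probability tending to one,

$$\kappa\le C(\hat f)\le\widehat U\le\kappa_r+o_p(1).$$

As $r$ is arbitrary, $C(\hat f)$ and $\widehat U$ both converge in probability to $\kappa$. The error rate is at most $E\min\{1,C(\hat f)\}$. This bound tends to $\kappa$ and is the same for all compatible pairs, which proves part (I).

In part (III), the equivalence of (a) and (b) follows from (3.2) and part (II). Part (I) shows that (a) implies (d), and (d) plainly implies (c). Finally, (c) implies (a) by part (II). ∎

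### A.3 Proof of Theorem 2

*Step 1: Upper bound in part (I).* Write $d=\mu_1-\mu_0$. For a window $J$ and $\psi\in L^2(J)$, classify according to which population mean of $\langle X,\psi\rangle$ is nearer. The indicators of the two decisions form a cover with

$$C(f)=\Phi\big\{-\tfrac12|\langle d,\psi\rangle|/\langle\psi,K_0\psi\rangle^{1/2}\big\}.$$

Hence $\kappa\le\Phi(-\Delta/2)$. This settles the case $\Delta=\infty$. If $\Delta=0$, the pair $(P_0,P_0)$ is compatible and has Bayes error $1/2$.

*Step 2: Lower bound in part (I).* Let $0<\Delta<\infty$. By the definition of $\Delta$, the kernel

$$K_0(s,t)-\Delta^{-2}d(s)\,d(t)\tag{A.6}$$

is positive semidefinite on $J\times J$ for every window $J$. It therefore defines a consistent family of centred Gaussian laws on the windows.

Glue these laws over $\mathcal W_0^r$ by Lemma 1, transform by $\tanh$, and let $r\to\infty$ along a subsequence, using Lemma 2. As in Step 3 of section A.2, we obtain a random curve $Z$ that has the prescribed law on every window and vanishes outside the union of $\mathcal G_0$. That union is a countable union of nonoverlapping cells. Summing over them gives $E\|Z\|^2\le{\rm tr}\,K_0<\infty$. We may thus replace $Z$ by a centred Gaussian curve with the same covariance operator, without changing its law on any window.

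Let $\eta$ be standard normal and independent of $Z$, and let $Q_k$ be the law of

$$\mu_0+Z+(k+\eta/\Delta)\,d.$$

By (A.6), this Gaussian pair is compatible. The curve is generated from $k+\eta/\Delta$ by a random mechanism that does not depend on $k$. Its Bayes error is therefore at least that between $N(0,\Delta^{-2})$ and $N(1,\Delta^{-2})$, which is $\Phi(-\Delta/2)$. Part (I) now follows from (3.2).

*Step 3: Part (II).* If the laws are singular on a window, the indicators of a separating set and its complement form a cover with $C(f)=0$.

For the second assertion, let $H_1,\ldots,H_L$ be the maximal members of the finite family, ordered from left to right. Construct $Q_k$ from the marginals $P_{k,H_l}$ as in Lemma 1. The resulting pair is compatible.

Each $Q_k$ is Gaussian. Indeed, at each stage the new part of the curve is its conditional mean, which is a mean square limit of continuous affine functions of the overlap, plus an independent Gaussian residual.

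Equivalence of $P_{0,H_l}$ and $P_{1,H_l}$ implies that their conditional laws are equivalent for almost every value of the overlap. By induction on $l$, $Q_0$ and $Q_1$ are equivalent. Hence $\kappa\ge R(Q_0,Q_1)>0$. ∎

### A.4 Proof of Theorem 3

We use two published inequalities for a centred Gaussian vector $G$ in finite dimensions.

- If $A_1,\ldots,A_N$ are closed convex sets symmetric about zero, then $P(G\in\bigcap_iA_i)\ge\prod_iP(G\in A_i)$ (Royen, 2014).
- If $\varphi$ is convex and $\varphi(G)$ is integrable, then $P\{\varphi(G)\le E\varphi(G)\}\ge1/2$ (Kwapień, 1994).

*Step 1: Gaussian likelihood ratios.* Suppose that $\nu$ is Gaussian and ${\rm KL}(\nu_H\|p_{kH})\le c<\infty$. The two marginals then have the same affine support. Choose coordinates there in which $p_{kH}$ is standard normal and $\nu_H$ has independent $N(m_j,\sigma_j^2)$ components. Then

$${\rm KL}(\nu_H\|p_{kH})=\tfrac12\sum_j(m_j^2+\sigma_j^2-1-\log\sigma_j^2).$$

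We have $\log v\le v/2$ for $v>0$, and $v-1-\log v\ge(1-v)^2/2$ for $0<v\le1$. It follows that

$$\sum_jm_j^2\le2c,\qquad\max_j\sigma_j^2\le4c+2,\qquad\sum_{\sigma_j<1}(1-\sigma_j^2)^2\le4c.\tag{A.7}$$

Write the $j$th coordinate as $m_j+\sigma_jg_j$, so that the $g_j$ are independent standard normal variables under $\nu$. Then

$$t_{kH}\equiv\log\frac{d\nu_H}{dp_{kH}}={\rm KL}(\nu_H\|p_{kH})+\sum_j\sigma_jm_jg_j+\tfrac12\sum_j(\sigma_j^2-1)(g_j^2-1).\tag{A.8}$$

*Step 2: Optimality conditions.* Fix $c<\mathcal E$, and choose $j_0$ with $\mathcal E(j_0)>c$. We shall find polynomials $t_{kH}$ of degree at most two, and nonnegative weights $w_{kH}$ summing to one, such that

$$\int e^{t_{kH}}\,dp_{kH}\le1,\qquad\sum_{k,H}w_{kH}\,t_{kH}(\xi_H)>c\quad\text{for every }\xi.\tag{A.9}$$

Suppose first that all the $p_{kH}$ are nondegenerate. Parametrise $\nu$ by the array $M$ of its first and second moments about zero. These arrays form a closed convex set, which includes the moments of every point mass. Write $\Psi_{kH}(M)={\rm KL}(\nu_H\|p_{kH})$.

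By (A.7) and lower semicontinuity, $\max_{k,H}\Psi_{kH}$ attains its finite minimum $\mathcal E(j_0)$ at some $M^*$, corresponding to a law $\nu^*$. Each $\nu^*_H$ is nondegenerate, so each $\Psi_{kH}$ is differentiable at $M^*$. Put $t_{kH}=\log(d\nu^*_H/dp_{kH})$. The quantity $\int t_{kH}\,d\nu_H$ is affine in $M$, and

$$\Psi_{kH}(M)-\int t_{kH}\,d\nu_H={\rm KL}(\nu_H\|\nu^*_H)\ge0,$$

with equality at $M^*$. It is therefore the tangent to $\Psi_{kH}$ at $M^*$.

Call $(k,H)$ active if $\Psi_{kH}(M^*)=\mathcal E(j_0)$. There is no $M$ at which all the active tangents are below $\mathcal E(j_0)$, since a small step from $M^*$ towards such an $M$ would reduce the maximum. The vectors of active tangents form a convex set. Separating it from the open orthant below $\mathcal E(j_0)$ gives nonnegative weights, supported on active pairs and summing to one, for which

$$\sum_{k,H}w_{kH}\int t_{kH}\,d\nu_H\ge\mathcal E(j_0)\quad\text{for all }M.$$

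Taking $\nu$ to be a point mass gives (A.9).

In general, convolve each $p_{kH}$ with the centred normal law whose covariance is $\epsilon$ times the identity. Let $\mathcal E_\epsilon(j_0)$ be the resulting minimum. Then $\mathcal E_\epsilon(j_0)>c$ for some $\epsilon>0$. Otherwise the minimisers would have bounded moments, by (A.7), and a subsequence would converge to a Gaussian law as $\epsilon\to0$. Joint lower semicontinuity of KL would then give $\mathcal E(j_0)\le c$.

For this $\epsilon$, take the polynomials $t^\epsilon_{kH}$ and weights constructed above. Put

$$t_{kH}(\xi_H)=E\,t^\epsilon_{kH}(\xi_H+\epsilon^{1/2}G_H),$$

where $G$ is a standard normal vector. Averaging preserves the second inequality in (A.9), and Jensen's inequality gives the first.

*Step 3: Part (I).* Define $T_k=\sum_Hw_{kH}(t_{kH}-c)$ and $w_k=\sum_Hw_{kH}$. Assign $X$ to $\Pi_1$ exactly when $T_0>0$. This rule has the required form. Since $T_0+T_1>0$, a curve from $\Pi_k$ is misclassified only if $T_k>0$.

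If $w_k=0$, that event is empty. Otherwise, by convexity,

$$1\{T_k>0\}\le\exp(T_k/w_k)\le\sum_H\frac{w_{kH}}{w_k}\,e^{t_{kH}-c}.$$

Each term on the right involves one window. By (2.2) and (A.9), its sum has expectation at most $e^{-c}$ under $Q_k$, for every compatible pair. This proves the error bound. Theorem 1(II) then gives $\kappa\le e^{-\mathcal E}$.

*Step 4: Bounding all the likelihood ratios together.* For part (II), fix $c>\mathcal E$ and any $j_0$. Choose a Gaussian $\nu$ for which all $2L$ divergences in (4.3) are at most $c$. Put $v=2L\log\{16(1+c)\}$. Probabilities in this step are computed under $\nu$.

For each $(k,H)$, in the notation of (A.8), consider the two events

$$\Big|\sum_j\sigma_jm_jg_j\Big|\le1,\qquad\sum_{\sigma_j>1}(\sigma_j^2-1)(g_j^2-1)\le0.\tag{A.10}$$

By (A.7), the linear form has variance at most $9(1+c)^2$. The standard normal density exceeds $3/8$ on $[-1/3,1/3]$, so the first event has probability at least $1/\{4(1+c)\}$. The second has probability at least $1/2$, by Kwapień's inequality.

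Each $g_j$ is a linear function of $\xi-E\xi$, so all these events are closed, convex and symmetric in that vector. By Royen's inequality, they hold simultaneously with probability at least

$$\beta=\{8(1+c)\}^{-2L}.$$

The remaining part of (A.8) is $W=\frac12\sum_{\sigma_j<1}(1-\sigma_j^2)(1-g_j^2)$. For $s\ge0$ we have

$$Ee^{s(1-g_j^2)}=e^s(1+2s)^{-1/2}\le e^{s^2}.$$

Thus (A.7) gives $Ee^{sW}\le e^{cs^2}$, and hence $P\{W>2(cv)^{1/2}\}\le e^{-v}$.

Let $\mathcal A$ be the event that, for every $(k,H)$, (A.10) holds and $W\le2(cv)^{1/2}$. Since $e^{-v}=2^{-2L}\beta$,

$$\nu(\mathcal A)\ge\beta-2Le^{-v}\ge\beta/2\ge e^{-v}.$$

On $\mathcal A$, every $t_{kH}$ is at most $\gamma=c+1+2(cv)^{1/2}$. Consequently the measure

$$\lambda^{j_0}=\min(\pi_0,\pi_1)\,e^{-\gamma}\,\nu(\,\cdot\,\cap\mathcal A)$$

satisfies $\lambda_H^{j_0}\le\pi_kp_{kH}$ for all $(k,H)$. Its mass is at least

$$\min(\pi_0,\pi_1)\exp\{-1-(c^{1/2}+v^{1/2})^2\}.\tag{A.11}$$

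*Step 5: Completion.* Identify a coefficient vector with its truncated expansion, taken to be zero outside the union of $\mathcal H$. As $j_0\to\infty$, $p_{kH}$ converges weakly to $P_{k,H}$. Since $\mathcal H$ is finite, the domination in Step 4 makes $(\lambda^{j_0})$ tight in $L^2(\mathcal I)$. Any limit point $\lambda$ has mass at least (A.11), and satisfies $\lambda_H\le\pi_kP_{k,H}$.

Every window lies in some $H\in\mathcal H$, so the same domination holds on every window. Integrating (3.1) with respect to $\lambda$ shows that $C(f)$ is at least the mass of $\lambda$, for every cover $f$. Hence $\kappa$ is at least (A.11). Letting $c$ decrease to $\mathcal E$ proves part (II). ∎
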